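# Robust taut strings and modality by rounding

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of Kovac's theorem that $L^1$ regression with an integer total variation penalty has a solution of minimal modality in a tube of residual signs. The proof raises the penalty by $1/3$ and rounds the cumulative signs to integers. The original statement needs three corrections, each forced by a counterexample: the two sides of the tube are interchanged, zero residuals may carry a sign when the data have ties, and the tube condition is imposed from both edges of the data.

## 1 Non-parametric regression and taut strings

Suppose that data $y_1,\dots,y_n$, recorded at times $t_1<\dots<t_n$, are to be approximated by a function with few local extremes. We identify a function $f$ with the vector of its values $f_i=f(t_i)$. The taut string method (Davies, 1995; Mammen and van de Geer, 1997; Davies and Kovac, 2001) solves a least squares problem with a total variation penalty. Its cumulative residuals stay in a tube and end at zero, and no other function with these properties has fewer local extremes.

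To gain resistance to outliers, Kovac (2003) minimizes

$$T_\lambda(f)=\sum_{i=1}^n|y_i-f_i|+\lambda\sum_{k=1}^{n-1}|f_k-f_{k+1}|. \tag{1}$$

His Theorem 1 asserts that for integer $\lambda$ some minimizer has analogous properties, with the residuals replaced by their signs. He refers to an adaptation of the taut string algorithm and prints no proof.

The closest proved result that we know is Theorem 3.2 of Dümbgen and Kovac (2009). It gives minimal modality for the output of a generalized taut string algorithm, which maintains two candidate fits and repeatedly merges their segments. That theorem assumes a differentiable loss, and they treat quantile losses by passing to ranks and smoothing. Ghoshal and Chatterjee (2026) determine the range of the minimizers of (1) at each point.

The proof below needs no algorithm, induction or rank transformation, and uses only elementary calculus. Its ingredients are familiar:

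- Lemma 1 is the usual optimality condition; compare Lemma 2.2 of Dümbgen and Kovac and Lemma 2.1 of Ghoshal and Chatterjee. We include a proof.
- Comparing two fits on each extreme interval is the standard approach to the modality of taut strings, as in the theorem of Dümbgen and Kovac.
- Selecting a solution of a linear program by perturbing the objective is classical (Mangasarian and Meyer, 1979), and so is rounding a sequence through its partial sums (see Knuth, 1995).

What we add is the observation that, for integer $\lambda\ge0$, all parts of the corrected theorem can be read off from the optimality condition for

$$T_\mu(h)=\min,\qquad \mu=\lambda+\tfrac13. \tag{2}$$

## 2 Control of modality by rounding

### 2.1 The taut string argument and signs

The classical argument compares sums of residuals and concludes that one fit lies above another somewhere. With signs this fails, because different fits can have the same signs. Take $\lambda=1$ and $y=(1,2,6,7,3,4)$. For $4\le c<6$ all the vectors $(2,2,c,c,4,4)$ have the cumulative residual signs $-1,-1,0,1,0,0$. These stay in $[-1,1]$ and touch the boundary at every jump. Nevertheless, every choice except $c=4$ has a superfluous peak.

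The value of $\mu$ in (2) removes this difficulty. Since $\mu>\lambda$, the comparison of signs becomes strict. Since $\mu<\lambda+\frac12$, rounding brings the cumulative signs back into $[-\lambda,\lambda]$.

### 2.2 A rounded taut string

Put $\operatorname{Sign}(x)=\{\operatorname{sign}(x)\}$ for $x\ne0$ and $\operatorname{Sign}(0)=[-1,1]$. A *sign vector* of $g\in\mathbb R^n$ is a vector $v$ with $v_i\in\operatorname{Sign}(y_i-g_i)$ for all $i$. The *ordinary* sign vector is $v_i=\operatorname{sign}(y_i-g_i)$, where $\operatorname{sign}(0)=0$. Capital letters denote partial sums, so that $V_k=v_1+\dots+v_k$ and $V_0=0$. For the ordinary sign vector, $V_k$ is Kovac's $\mathrm{SS}(k;y-g)$.

We use two neighbourhoods of the data:

$$N(y;\lambda)=\{g:\ g\text{ has a sign vector with }|V_k|\le\lambda\text{ for all }k\},$$

$$N^*(y;\lambda)=\{g:\ g\text{ has a sign vector with }|V_k|\le\lambda\text{ and }|V_n-V_k|\le\lambda\text{ for all }k\}.$$

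The first contains Kovac's neighbourhood, which admits only ordinary signs. The second bounds the sums taken from either edge. Its extra condition is automatic if $V_n=0$, the usual end condition for taut strings.

A *segment* of $g$ is a maximal interval of indices on which $g$ is constant. A segment of a non-constant $g$ is a *local maximum* if its value exceeds those of its one or two neighbours. Local minima are defined likewise. The *modality* $m(g)$ is the number of local extremes, with $m(g)=0$ for constant $g$. The number of *interior* local extremes, those containing neither $1$ nor $n$, is $\max(m(g)-2,0)$. A vector that minimizes $m$ therefore minimizes this number too.

**Theorem 1** *Let $y\in\mathbb R^n$ and let $\lambda\ge0$ be an integer. There is a minimizer $\tilde f$ of $T_\lambda$ with a sign vector $s\in\{-1,0,1\}^n$, which is the ordinary one if the $y_i$ are distinct, such that:*

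1. *$|S_k|\le\lambda$ for all $k$.*
2. *If $\tilde f_k<\tilde f_{k+1}$, then $S_k=-\lambda$.*
3. *If $\tilde f_k>\tilde f_{k+1}$, then $S_k=\lambda$.*
4. *$S_n=0$.*
5. *$\tilde f$ has the smallest modality in $N^*(y;\lambda)$. It has at most one more interior local extreme than any $g\in N(y;\lambda)$.*

Kovac's wording has the opposite signs in statements 2 and 3, makes no provision for ties, and claims minimal modality under the bound on $|V_k|$ alone. Section 2.5 shows that it fails on each of these points.

**Lemma 1** *For every $\mu>0$ there is an $h\in\mathbb R^n$ with a sign vector $u$ such that*

$$U_k\in\mu\operatorname{Sign}(h_k-h_{k+1})\quad(1\le k<n),\qquad U_n=0. \tag{3}$$

*Proof.* For $0<\varepsilon\le1$ let $F_\varepsilon$ be $T_\mu$ with every absolute value replaced by $\varphi_\varepsilon(x)=\sqrt{x^2+\varepsilon}$. This function is continuous and coercive, so it has a minimizer $h^\varepsilon$. The minimizers are bounded, since $|y_i-h_i^\varepsilon|\le F_\varepsilon(h^\varepsilon)\le F_1(y)$.

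Put $u_i^\varepsilon=\varphi_\varepsilon'(y_i-h_i^\varepsilon)\in[-1,1]$. Adding $t$ to the first $k$ coordinates of $h^\varepsilon$ and differentiating at $t=0$ gives

$$U_k^\varepsilon=\mu\,\varphi_\varepsilon'(h_k^\varepsilon-h_{k+1}^\varepsilon)\quad(1\le k<n),\qquad U_n^\varepsilon=0.$$

Let $\varepsilon\to0$ along a sequence for which $(h^\varepsilon,u^\varepsilon)$ converges, and call the limit $(h,u)$. Whenever $x_\varepsilon\to x$, all limit points of $\varphi_\varepsilon'(x_\varepsilon)=x_\varepsilon/\sqrt{x_\varepsilon^2+\varepsilon}$ lie in $\operatorname{Sign}(x)$. Hence $u$ is a sign vector of $h$ and (3) holds. ∎

*Proof of Theorem 1, apart from statement 5.* Take $h$ and $u$ from Lemma 1 with $\mu=\lambda+\frac13$, and round:

$$S_k=\lfloor U_k+\tfrac12\rfloor,\qquad s_k=S_k-S_{k-1}.$$

Rounding is monotone and commutes with adding $\pm1$. Thus $s_k\in\{-1,0,1\}$, and $s_k=u_k$ whenever $u_k=\pm1$. So $s$ is also a sign vector of $h$. As $\pm\mu$ is rounded to $\pm\lambda$, (3) gives statements 1–4 for $h$ and $s$.

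If the data have ties, put $\tilde f=h$. If they are distinct, each segment of $h$ contains at most one index $i$ with $h_i=y_i$. On every segment with such an index, subtract $\delta s_i$ from $h$, and call the result $\tilde f$. Here $\delta\in(0,1]$ is so small that all jumps and all non-zero residuals keep their signs. The residual at $i$ becomes $\delta s_i$, so $s$ is the ordinary sign vector of $\tilde f$. In both cases $\tilde f$ rises and falls exactly where $h$ does, and statements 1–4 hold.

Finally, for every $g\in\mathbb R^n$,

$$T_\lambda(g)\ \ge\ \sum_{i=1}^n s_i(y_i-g_i)+\sum_{k=1}^{n-1}S_k(g_k-g_{k+1})\ =\ \sum_{i=1}^n s_iy_i.$$

The inequality holds term by term, and the identity is summation by parts with $S_n=0$. For $g=\tilde f$ there is equality in every term, so $\tilde f$ minimizes $T_\lambda$. ∎

### 2.3 Modality

*Proof of statement 5.* Statements 1 and 4 give $\tilde f\in N^*(y;\lambda)$. Since $m(\tilde f)=m(h)$, we can work with $h$ and the unrounded signs $u$. We may assume that $h$ is not constant.

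Let $g\in N^*(y;\lambda)$, with a sign vector $v$ as in the definition. Let $J$ be a local maximum of $h$ with $c\in\{1,2\}$ neighbours. By (3) and the bounds on $V$,

$$\sum_{i\in J}u_i=c\mu>c\lambda\ge\sum_{i\in J}v_i. \tag{4}$$

Hence $u_i>v_i$ for some $i\in J$. Then $u_i>-1$ and $v_i<1$, which forces

$$h_i\le y_i\le g_i.$$

In the same way, every local minimum of $h$ contains an index with $g_i\le h_i$.

The maxima and minima of $h$ alternate, and each maximum is strictly higher than the minima next to it. Along the $m(h)$ chosen indices, $g$ therefore goes strictly up and down in turn. It has an interior local extreme for each of these $m(h)-2$ changes of direction, and two more at the edges. Thus $m(g)\ge m(h)$.

The bound on $|V_n-V_k|$ was used only for the local extreme containing $n$. If $g\in N(y;\lambda)$ and $m(h)\ge3$, we omit that extreme and obtain $m(g)\ge m(h)-1$. If $m(h)\le2$, then $\tilde f$ has no interior local extreme and there is nothing to prove. ∎

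This completes the proof of Theorem 1.

### 2.4 Robustness

The same construction gives the breakdown behaviour described in Kovac's Theorem 2. The reason is that $2\lambda<2\mu<2\lambda+1$.

**Theorem 2** *Let $\lambda\ge0$ be an integer, let $\tilde f$ be constructed as in Section 2.2, and let $P$ be an interval of indices.*

1. *If $|P|\ge2\lambda+1$, then $\max_{i\in P}\tilde f_i\ge\min_{i\in P}y_i-1$.*
2. *If $|P|\le2\lambda$, and $P$ is immediately preceded and followed by $2\lambda+1$ observations with $|y_i|\le M$, then $|\tilde f_i|\le M+1$ on $P$, whatever the other observations are.*

*Proof.* As $|\tilde f_i-h_i|\le1$, it suffices to bound $h$. By (3), the sum of $u$ over any interval has absolute value at most $2\mu<2\lambda+1$. Every interval of length $2\lambda+1$ thus contains an index with $h_i\ge y_i$ and an index with $h_i\le y_i$. This proves the first claim.

For the second, it gives indices $p$ and $q$ in the two flanks with $h_p,h_q\le M$. Suppose that $h$ exceeds $M$ somewhere on $P$. Its largest value between $p$ and $q$ is then taken on an interior local maximum $J$ lying between them, and $u_i=-1$ on $J\setminus P$. Therefore

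$$2\mu=\sum_{i\in J}u_i\le|P|\le2\lambda,$$

a contradiction. The lower bound is symmetric. ∎

### 2.5 The three corrections

*The sides of the tube.* Let $y=(1,2,3,4)$ and $\lambda=1$. We have $T_1(y)=3$ and

$$T_1(f)\ge\bigl(|1-f_1|+|f_1-f_4|+|f_4-4|\bigr)+|2-f_2|+|3-f_3|.$$

The bracket is at least $3$, with equality only if $1\le f_1\le f_4\le4$. So every minimizer has $f_1\ge1$, $f_2=2$ and $f_3=3$. It rises at $k=2$, where $\mathrm{SS}(2;y-f)\le0$, whereas the original statement 2 requires the value $1$. The original signs in statements 2 and 3 are those for $f-y$.

*Ties.* Let $y=(0,0,1)$ and $\lambda=2$. By the triangle inequality,

$$T_2(f)\ge1+|f_2|+|f_1-f_2|+|f_2-f_3|.$$

Since $T_2(0)=1$, the only minimizer is $f=0$. Its ordinary signs add up to $1$. For tied data, statement 4 can therefore fail with ordinary signs.

*The right edge.* Let $y=(1,2,5,6,7,3,4)$ and $\lambda=1$. The monotone vector

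$$g=(0.5,\ 2.5,\ 4.5,\ 6.5,\ 6.5,\ 6.5,\ 6.5)$$

has no zero residuals and has cumulative signs $1,0,1,0,1,0,-1$. It thus lies in Kovac's neighbourhood. Now let $f$ be any vector with a sign vector satisfying statements 1 and 4. Then

$$S_2\ge-1,\qquad S_5-S_2\le2,\qquad S_7-S_5\ge-1.$$

These inequalities force, in turn,

$$\min(f_1,f_2)\le2,\qquad\max(f_3,f_4,f_5)\ge5,\qquad\min(f_6,f_7)\le4.$$

So $f$ has an interior local maximum while $g$ has none. The original statements 1, 4 and 5 are incompatible, and the one additional extreme allowed in Theorem 1 can occur.

Passing to $N^*(y;\lambda)$ loses no case in which the original statement 5 can be met. Every $f$ satisfying statements 1 and 4 belongs to $N^*(y;\lambda)$, so $m(\tilde f)\le m(f)$. If, for given data, some such $f$ has minimal modality in Kovac's neighbourhood, then no member of that neighbourhood has fewer local extremes than $\tilde f$ either.
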